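# The worst-case price of least-squares stacking with at most k models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le and Clarke suggested that mean-squared error is a roughly convex function of interpretability, smallest for partially interpretable predictors. We examine this for stacking, taking the number $k$ of models that the stack may use as the measure of interpretability. The setting is fixed-design Gaussian regression with $n$ observations, $J$ fixed models of bounded norm, and convex weights fitted by least squares. The criterion is the worst-case excess mean-squared error over the best single model. For fixed $2\le k<J$, this excess has exact order $n^{-2/3}$. For long lists, under two growth conditions that hold for every $k$ when $J=n$, we find its leading term, including the constant. With $J=n$ it is, up to logarithms, $n^{-1/2}$ for $k=1$, $n^{-2/3}$ for $2\le k\le n^{1/3}$, $k/n$ for $n^{1/3}\le k\le n^{1/2}$, and $n^{-1/2}$ thereafter. Intermediate stacks are therefore best in this case, but no preassigned $k$ attains the optimal rate of aggregation.

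**KEYWORDS**

aggregation, interpretability, mean-squared error, model average, oracle inequality, stacking

## 1 | INTRODUCTION

An analyst with several plausible models for a response can announce one of them or can average them. A single model can be read and criticized by subject matter experts. An average of hundreds cannot, although it may predict better. In between are averages of a few named models, which keep part of the meaning of their components.

Le and Clarke [10] argue that the middle ground is often the best place to be. Their Theorem 2.1 compares fixed, individually interpretable models with the average produced by stacking, the procedure of Wolpert [18] and Breiman [4], and concludes that the stack is no worse in the limit. Their discussion goes further. It proposes that mean-squared error (MSE) depends on interpretability in a roughly convex way, being large at both extremes. They offer this as an intuition and do not put interpretability on a scale.

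Stacking has a natural scale, the number of models that receive positive weight. So we ask: if a stack may use at most $k$ models, how does its worst-case MSE depend on $k$? Tradeoffs between accuracy and other measures of interpretability are studied by Bertsimas et al. [2] and Schwartz et al. [16], and Chen et al. [6] study the gain from stacking nested regressions.

The two ends of our scale are understood from the theory of aggregation. With $J$ models and $n$ observations, the smallest achievable worst-case excess MSE over the best model has order $(\log J)/n$; see Tsybakov [17] and, for a recent result on exponential weights, Høgsgaard et al. [9]. Any rule that picks one model pays order $\sqrt{(\log J)/n}$; see Rigollet and Tsybakov [15]. Least squares over all convex combinations of a long list pays order at least $n^{-1/2}$; see Lecué and Mendelson [12] and Dai et al. [7].

It is also known that two models can achieve the optimal order if they are chosen in a special way. Audibert [1] forces one of them to be the best-fitting single model. Gaïffas and Lecué [8] minimize over segments after screening the list on a separate sample. Dai et al. [7] apply a greedy algorithm to a modified criterion. None of these is the plain stack, which takes the best-fitting combination of $k$ models. For that predictor with $1<k<J$, standard arguments give either a slow rate or a leading constant greater than one on the MSE of the best model, as in Bunea et al. [5]. We have found no determination of its rate.

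We give one for Gaussian errors, a fixed design, fixed models of bounded norm, and convex weights. A rate of $n^{-2/3}$ appears already with three models. For long lists we obtain the leading term of the worst-case excess MSE across the range of $k$. It drops from $k=1$ to $k=2$, follows an explicit curve that is convex in $k$ when a logarithmic factor is held fixed, and finally returns to the slow rate.

The main tool is a deterministic inequality that bounds the distance from the stack to any listed model by their difference in fit. It is in the spirit of the inequalities for Audibert's algorithm in [1] and Liang et al. [14], but it has an additional term, and that term produces the exponent $2/3$. The lower bounds use near ties between distant fits, an idea that goes back to Lee et al. [13].

Section 2 defines the predictors and treats lists of fixed length. Section 3 gives the general results, Section 4 evaluates them for $J=n$, and Section 5 discusses their scope. The longer proofs are in the appendices.

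## 2 | MOTIVATION

Let $Y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$, where the $x_i$ are fixed and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. We identify a function with its values at the design points and write
$$\langle u,v\rangle=\frac1n\sum_{i=1}^n u(x_i)v(x_i),\qquad \|u\|^2=\langle u,u\rangle,\qquad \tau=\frac{\sigma}{\sqrt n}.$$
The coordinates of $\varepsilon$ in any orthonormal basis are then independent $N(0,\tau^2)$.

Let $f_1,\dots,f_J$, $J\ge2$, be fixed functions with $\|f_j\|\le B$; repeats are allowed. Put $f_\alpha=\sum_j\alpha_jf_j$. Let $S_k$ be the set of nonnegative weight vectors that sum to one and have at most $k$ nonzero entries. The *$k$-stack* is
$$\widehat Y_k=f_{\hat\alpha},\qquad \hat\alpha\in\arg\min_{\alpha\in S_k}\|Y-f_\alpha\|^2, \tag{1}$$
with ties resolved by any measurable rule. The $f_j$ do not depend on the data, so leaving out an observation does not change them. Thus (1) is the cross-validated stacking predictor of [10, Section 2.1] with weight set $S_k$.

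The *regret* of a predictor $\widehat Y$ is
$$E\|\widehat Y-f\|^2-\min_j\|f_j-f\|^2 .$$
We write $\mathcal R_k$ for the supremum of the regret of $\widehat Y_k$ over all such lists and all $f$ with $\|f\|\le B$. The bound on $f$ is not used in our upper bounds. In limits, $\sigma$ and $B$ are fixed. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it is bounded above and below by positive constants.

### 2.1 | A theoretical result

For a list of fixed length, the full stack has regret $O(1/n)$. Our first result shows that requiring even one model to be left out changes the rate.

**Theorem 2.1.** *Fix $2\le k<J$. Then $\mathcal R_k\asymp n^{-2/3}$ as $n\to\infty$. The lower bound holds with $f=0$.*

*Proof.* The upper bound follows from Theorems 3.1 and 3.2 below.

For the lower bound, let $u_1,\dots,u_k$ be the vertices of a regular simplex: unit vectors that sum to zero, with $\langle u_i,u_{i'}\rangle=-1/(k-1)$ for $i\ne i'$. They span a space $U$ of dimension $k-1$. If $t_1,\dots,t_k\ge0$ have sum $t$ and some $t_i$ is zero, taking the inner product with that $u_i$ gives
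$$\Big\|\sum_l t_lu_l\Big\|\ge\frac{t}{k-1}. \tag{2}$$

Let $e_0,e_1$ be orthonormal and orthogonal to $U$. Put $g_l=\langle\varepsilon,e_l\rangle$, and let $\chi$ be the norm of the projection of $\varepsilon$ on $U$. The event
$$\Omega=\{g_0\le0,\ \ 3\tau\le g_1\le4\tau,\ \ \chi\le\tau\}$$
has a probability $p>0$ that depends only on $k$. Set $b=B/2$, $r=b/(k-1)$ and $\gamma=(pr^2\tau)^{1/3}$. Take $f=0$ and the models
$$f_0=\gamma e_0,\qquad f_i=bu_i+(\gamma+\tau)e_1,\quad i=1,\dots,k,$$
repeating $f_0$ to fill the list. Their norms are at most $B$ for large $n$.

Consider a stack with total weight $t$ on $f_1,\dots,f_k$, and let $\zeta$ be the norm of its component in $U$. Its loss minus that of $f_0$ is
$$(1-t)^2\gamma^2+t^2(\gamma+\tau)^2+\zeta^2-\gamma^2 .$$
If $t=1$, this is at least $2\gamma\tau$. If $t<1$, then $f_0$ occupies one of the $k$ places, so (2) gives $\zeta\ge tr$. The difference is then at least $\zeta^2-2\gamma^2\zeta/r\ge-\gamma^4/r^2=-p\gamma\tau$.

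The stack minimizes $\|f_\alpha\|^2-2\langle\varepsilon,f_\alpha\rangle$. On $\Omega$, equal weights on $f_1,\dots,f_k$ make this at most $\gamma^2-4\gamma\tau$. Also on $\Omega$, any stack with $t<1$ makes it at least
$$\gamma^2+\zeta^2-2\zeta\Big\{\tau+\frac{\gamma^2+4\tau(\gamma+\tau)}{r}\Big\}\ge\gamma^2-(1+o(1))\,p\gamma\tau .$$
So, for large $n$, the $k$-stack has $t=1$ on $\Omega$. Its regret is at least $2p\gamma\tau-p\gamma\tau=p^{4/3}r^{2/3}\tau^{4/3}$. □

### 2.2 | Two related predictors

Le and Clarke [10] use unrestricted weights in their stacked kernel predictors. We call the minimizer of (1) over all $\alpha\in\mathbb R^J$ with at most $k$ nonzero entries the *signed $k$-stack*.

The size of the stack can also be left to the data. When $\sigma$ is known, the *penalized stack* minimizes
$$\|Y-f_\alpha\|^2+\kappa\,\#\{j:\alpha_j>0\},\qquad \kappa=32\tau^2\log(2J),$$
over $\alpha\in S_J$. Penalties of this form are used in [5].

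## 3 | COMPARING WORST-CASE MSEs

The first subsection gives an upper bound for every sample size. The second shows that it is asymptotically exact for long lists and identifies what replaces it at the two ends. The third treats the predictors of Section 2.2, and the fourth interprets the formulas.

### 3.1 | Finite samples

**Lemma 3.1.** *Let $k\ge2$, let $Y$ be any vector, and let $f_*$ be any listed model. Define $H,\ell\ge0$ by*
$$H=\|\widehat Y_k-f_*\|,\qquad \ell^2=\|Y-f_*\|^2-\|Y-\widehat Y_k\|^2 .$$
*Then*
$$H^2\le\ell^2+\frac{2B\ell}{k-1}. \tag{3}$$
*If the stack uses $f_*$, or uses fewer than $k$ models, then $H\le\ell$.*

*Proof.* In the last two cases, the segment from $\widehat Y_k$ to $f_*$ is feasible in (1). Hence $\langle Y-\widehat Y_k,f_*-\widehat Y_k\rangle\le0$, which is the inequality $H^2\le\ell^2$.

Otherwise, label the models used $f_1,\dots,f_k$, with weights $\alpha_i\in(0,1)$. The first-order conditions make $Y-\widehat Y_k$ orthogonal to each $f_i-\widehat Y_k$. Deleting $f_i$ and rescaling the other weights gives
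$$w_i=\widehat Y_k+z_i,\qquad z_i=\frac{\alpha_i}{1-\alpha_i}(\widehat Y_k-f_i),$$
and $\|Y-w_i\|^2=\|Y-\widehat Y_k\|^2+\|z_i\|^2$. Since $w_i$ uses $k-1$ models, $tw_i+(1-t)f_*$ is feasible for $0<t<1$. Therefore
$$0\le\|Y-tw_i-(1-t)f_*\|^2-\|Y-\widehat Y_k\|^2=t\|z_i\|^2+(1-t)\ell^2-t(1-t)\|w_i-f_*\|^2 .$$
Dividing by $t(1-t)$ and minimizing over $t$ gives
$$\|w_i-f_*\|^2\le(\ell+\|z_i\|)^2. \tag{4}$$

Now average (4) with the probabilities $p_i=(1-\alpha_i)/(k-1)$. They satisfy $\sum p_iz_i=0$, so the left side averages to $H^2+\sum p_i\|z_i\|^2$. Hence $H^2\le\ell^2+2\ell\sum p_i\|z_i\|$. Finally,
$$(k-1)\sum_i p_i\|z_i\|=\sum_i\alpha_i\|f_i-\widehat Y_k\|\le\Big(\sum_i\alpha_i\|f_i\|^2-\|\widehat Y_k\|^2\Big)^{1/2}\le B.\qquad\square$$

For real $k>1$ and $a>0$, define
$$\Psi(k,a)=\min_{0<\theta<1}\left\{\frac{ka^2}{\theta}+\frac{\theta^2}{1-\theta}\,\frac{B^2}{(k-1)^2}\right\}. \tag{5}$$

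**Theorem 3.1.** *(finite-sample bound). For every $n$ and $2\le k\le J$,*
$$\mathcal R_k\le\Psi(k,a_k),\qquad a_k=\tau\Big(1+\sqrt{2\log(eJ/k)}\Big).$$

*Proof.* See Appendix A. □

**Theorem 3.2.** *(shape of the bound).*

1. *For $k\ge2$, $\Psi(k,a)\asymp a^{4/3}B^{2/3}+ka^2$, with absolute constants.*

2. *Let $k\ge2$. If $k^3a^2/B^2\to0$, then*
$$\Psi(k,a)\sim3\Big(\frac{k}{2k-2}\Big)^{2/3}a^{4/3}B^{2/3}.$$
*If $k^3a^2/B^2\to\infty$, then $\Psi(k,a)\sim ka^2$.*

3. *For fixed $a$, the function $\Psi(\cdot,a)$ is strictly convex on $(1,\infty)$. Its minimizer solves $(k-1)^2(k+1)=4B/a$.*

*Proof.* See Appendix B. □

*Remark 1.* The term $a^{4/3}B^{2/3}$ is absent if the models are orthogonal and have norm $B$. A stack that does not use $f_*$ then has $H\ge B$, so (3) gives $H\le(1+\sqrt2)\ell$. By (A1) and (A2) in Appendix A, the regret is at most $6ka_k^2$.

### 3.2 | Long lists

Now let $J$ and $k$ depend on $n$, with $1\le k\le J$, and put
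$$q=\min\{k,\lceil\sqrt n\,\rceil\},\qquad \lambda=\sqrt{2\log(J/q)},\qquad a=\tau\lambda .$$

**Theorem 3.3.** *(exact asymptotics). Suppose $n\to\infty$, $J/q\to\infty$ and $q\log J=o(n)$.*

1. *If $k=1$, then $\mathcal R_k\sim2aB$.*

2. *If $2\le k\le B/a$, then $\mathcal R_k\sim\Psi(k,a)$.*

3. *If $k\ge B/a$, then $\mathcal R_k\sim2aB-B^2/k$.*

*Proof.* The upper bounds are in Appendix A and the lower bounds are in Appendix C. □

*Remark 2.* The growth conditions hold for all $k$ when $J/\sqrt n\to\infty$ and $\log J=o(\sqrt n)$. For fixed $k$, they require only $J\to\infty$ and $\log J=o(n)$. In particular, the best-fitting pair of models has
$$\mathcal R_2\sim3B^{2/3}\Big(\frac{2\sigma^2\log J}{n}\Big)^{2/3}.$$

### 3.3 | Signed weights and penalized size

**Theorem 3.4.**

1. *If $1\le k<\min(J,n)$ and $\tau\le B/4$, the signed $k$-stack has worst-case regret at least $B\sigma/(25\sqrt n)$.*

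2. *For every list and every $f$, the penalized stack has regret at most $60\sigma^2\log(2J)/n$.*

*Proof.* See Appendix D. □

Clause 1 shows that the improvement from $n^{-1/2}$ to $n^{-2/3}$ is lost if the weights are unrestricted. Clause 2 is a short variation on Audibert's argument [1]. We include it to show that the gap between $n^{-2/3}$ and the optimal order comes from fixing $k$ in advance.

### 3.4 | Intuition for the formulas

Suppose the $k$-stack omits the best model $f_*$ and lies at distance $H$ from it. Noise can favor that stack by about $2H\sqrt k\,a$. If one more model were allowed, moving toward $f_*$ would improve the fit by an amount of order $H^2$, and this would keep $H$ small.

But the stack is full, so it must give up a model to admit $f_*$. When its models are far apart and nearly cancel, giving one up is expensive. With $r=B/(k-1)$ and $H$ much smaller than $r$, inequality (3) guarantees a gain of only about $H^4/(4r^2)$. Maximizing $2H\sqrt k\,a-H^4/(4r^2)$ over $H$ gives the first formula in Clause 2 of Theorem 3.2.

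As $k$ grows, deleting one model becomes cheap, while there are more combinations with which to fit noise. The second effect takes over when $k$ has order $(B/a)^{2/3}$. It stops growing at order $B/a$, because convex weights limit the noise that can be fitted to about $2aB$.

## 4 | A WORKED EXAMPLE

Take $\sigma=B=1$ and $J=n$. Theorems 3.2 and 3.3 give the following leading terms, where $k=n^\gamma$ stands for the integer part.

| Size of the stack | Leading term of $\mathcal R_k$ |
|---|---|
| $k=1$ | $2\sqrt{2\log n/n}$ |
| fixed $k\ge2$ | $3\{k/(k-1)\}^{2/3}(\log n/n)^{2/3}$ |
| $k=n^\gamma$, $0<\gamma<1/3$ | $3\{(1-\gamma)\log n/n\}^{2/3}$ |
| $k=n^\gamma$, $1/3\le\gamma<1/2$ | $2(1-\gamma)\,n^{\gamma-1}\log n$ |
| $k=n^\gamma$, $1/2\le\gamma\le1$ | $2\sqrt{\log n/n}$ |

The single model and the full stack differ only by a factor $\sqrt2$, and a pair of models improves on both by a power of $n$. Going from two models to a large fixed number gains a further factor approaching $2^{2/3}$. No choice of $k$ brings the order below $(\log n/n)^{2/3}$, whereas the penalized stack attains $\log n/n$.

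## 5 | DISCUSSION

For convex least-squares stacking of long lists, the tradeoff proposed by Le and Clarke [10] holds in the worst case. Both extremes have the slow rate, intermediate sizes do better, and the curve between them is explicit. The tradeoff belongs to the fitting rule, however. Theorem 3.4 and the procedures of [1, 7, 8] show that the cost of a preassigned size can be avoided by other rules.

Several limits should be kept in mind. The number of models is only one measure of interpretability, and [10] distinguishes interpretability from complexity. Our least favorable lists depend on $n$ and $k$, so the results do not describe any particular data set. Theorem 3.3 is a first-order statement in which $a$ varies slowly with $k$. The convexity and the minimizer in Theorem 3.2 therefore describe $\Psi$ at fixed $a$, and we do not claim that they hold exactly for $\mathcal R_k$.

We have not treated random designs, or models whose parameters are estimated from the same data. Lemma 3.1 is deterministic and may be useful in both settings.

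## APPENDIX A. THE UPPER BOUNDS

### A.1 Proof of Theorem 3.1

Let $f_*$ minimize $\|f_j-f\|$, and define $H$ and $\ell$ as in Lemma 3.1. Put $r=B/(k-1)$, $\omega=\langle\varepsilon,\widehat Y_k-f_*\rangle$ and $h^2=EH^2$. Expanding the squares gives
$$\|\widehat Y_k-f\|^2-\|f_*-f\|^2=2\omega-\ell^2. \tag{A1}$$

For $I\subseteq\{1,\dots,J\}$, let $Z_I$ be the norm of the projection of $\varepsilon$ on the span of $\{f_j-f_*:j\in I\}$. Let $Z_s=\max_{|I|=s}Z_I$. For $0<v<1$,
$$E\exp\{vZ_I^2/(2\tau^2)\}\le(1-v)^{-|I|/2}.$$
With $L=\log\binom Js\le s\log(eJ/s)$, Jensen's inequality and $-\log(1-v)\le v/(1-v)$ give $EZ_s^2/\tau^2\le2L/v+s/(1-v)$. Minimizing over $v$ yields $EZ_s^2\le sa_s^2$. Since $\omega\le HZ_k$,
$$E\omega\le a_k\sqrt k\,h. \tag{A2}$$

By (3), for $0<\theta<1$,
$$\theta H^2-\ell^2\le2\theta r\ell-(1-\theta)\ell^2\le\frac{\theta^2r^2}{1-\theta}. \tag{A3}$$
Combining (A1)–(A3) with $2a_k\sqrt k\,h\le ka_k^2/\theta+\theta h^2$ proves the theorem. □

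### A.2 Upper bounds in Theorem 3.3

The hypotheses imply $\lambda\to\infty$, $a\sqrt q\to0$ and $a\sqrt n\to\infty$.

For Clause 1, (A1) bounds the regret by $2E\max_j\langle\varepsilon,f_j\rangle\le2B\tau\sqrt{2\log J}=2aB$.

In Clause 2, $k=q$ for large $n$, so $a_k\sim a$. Since $\Psi(k,ca)\le c^2\Psi(k,a)$ for $c\ge1$, Theorem 3.1 gives the result.

For Clause 3 we use Maurey's sampling argument, as in Lecué [11]. Given the data, let $v$ be the average of $s$ models drawn independently with probabilities $\hat\alpha$. Then $v$ has conditional mean $\widehat Y_k$, and $\|v-f_*\|^2$ has conditional mean at most $H^2+B^2/s$. Since $\langle\varepsilon,v-f_*\rangle\le Z_s\|v-f_*\|$,
$$E\omega\le a_s\sqrt{B^2+sh^2}\le a_sB+\frac{a_ssh^2}{2B}. \tag{A4}$$
Take $s=\lceil q/\lambda^2\rceil$, so that $a_s\le(1+o(1))a$ and $sa\to0$. Fix $\theta\in(0,1)$. Here $r\le2a$ for large $n$, so (A3) gives $E\ell^2\ge\theta h^2-o(aB)$. By (A1) and (A4), the regret is at most
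$$2aB-(\theta-o(1))h^2+o(aB).$$

If $h^2\ge B^2/k$, this is at most $2aB-\theta B^2/k+o(aB)$. The same is true if $k>q$, because then $B^2/k=o(aB)$.

In the remaining case, $k=q$ and $h<B/\sqrt k$. By (A2), the regret is at most $2a_k\sqrt k\,h-\theta h^2+o(aB)$. This increases in $h$ on $[0,B/\sqrt k]$, since $ka_k\ge B$. So it too is at most $2aB-\theta B^2/k+o(aB)$. All the error terms are uniform in the list and in $f$. Letting $\theta\to1$ completes the proof. □

## APPENDIX B. PROOF OF THEOREM 3.2

The minimizer $\theta$ in (5) is the unique solution of
$$\frac{\theta^3(2-\theta)}{(1-\theta)^2}=\nu,\qquad \nu=\frac{k(k-1)^2a^2}{B^2}, \tag{B1}$$
since the left side increases from $0$ to $\infty$. Substitution gives
$$\Psi(k,a)=\frac{ka^2}{\theta}\cdot\frac{3-2\theta}{2-\theta}. \tag{B2}$$
By (B1), $1/\theta\asymp1+\nu^{-1/3}$. Also $\theta\sim(\nu/2)^{1/3}$ as $\nu\to0$, and $\theta\to1$ as $\nu\to\infty$. Clauses 1 and 2 follow from (B2).

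Differentiating (5) at its minimizer and using (B1),
$$\frac{\partial\Psi}{\partial k}=a^2\left\{\frac1{2-\theta}-\frac{2(1-\theta)}{(k-1)\theta(2-\theta)}\right\}.$$
Both $\nu$ and $\theta$ increase with $k$. So the first term in braces increases and the subtracted term decreases, which proves strict convexity. The derivative vanishes when $\theta=2/(k+1)$, and (B1) then reads $(k-1)^2(k+1)=4B/a$. □

We record one consequence for Appendix C. Put $r=B/(k-1)$, $\ell=\theta r/(1-\theta)$ and $D_0=ka/\theta$. Then (B1) and (B2) give
$$D_0^2=k(\ell^2+2\ell r),\qquad \Psi=2aD_0-\ell^2,\qquad ka^2\le aD_0\le\Psi. \tag{B3}$$

## APPENDIX C. THE LOWER BOUNDS IN THEOREM 3.3

Fix $\eta\in(0,1)$. In this appendix $H$ and $\ell$ denote nonrandom parameters. By passing to subsequences, we may assume that $k=1$ or that one of the following holds:

- (I) $k\ge2$ and $ka\to0$, in which case $k=q$ for large $n$;
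- (II) $k=q$ and $ka$ is bounded away from zero;
- (III) $k>q$.

### C.1 Directions and noise

Let $m=\lfloor(J-1)/q\rfloor$ and $N=\lfloor n/q\rfloor-1$. Choose mutually orthogonal subspaces as follows: a line spanned by a unit vector $e_0$, a space $U$ of dimension $q-1$, and spaces $V_1,\dots,V_q$ of dimension $N$. For $q\ge2$, let $u_1,\dots,u_q\in U$ be a regular simplex as in Section 2.1.

Put $\rho=2\sqrt{\log m/(N-1)}$, which tends to zero. For $m$ random sign vectors in dimension $N-1$, scaled to unit length, Hoeffding's inequality bounds the probability that some inner product exceeds $\rho$ in absolute value by $m(m-1)e^{-(N-1)\rho^2/2}<1$. Take a configuration for which none does, append the coordinate $\sqrt\rho$ to each vector, and normalize. This gives unit vectors $e_{i1},\dots,e_{im}\in V_i$ whose pairwise inner products lie in $[0,2\rho]$.

Write $g_0=\langle\varepsilon,e_0\rangle$, $g_{ij}=\langle\varepsilon,e_{ij}\rangle$ and $G_i=\max_jg_{ij}$. We use two standard facts; see Boucheron et al. [3]. By the Sudakov–Fernique inequality, a centered Gaussian vector whose increments have larger variances has a larger expected maximum. By the Gaussian Poincaré inequality, the variance of the maximum is at most the largest coordinate variance.

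The first fact shows that $EG_i$ is at least $\tau\sqrt{1-2\rho}$ times the expected maximum of $m$ independent standard normals, which is asymptotic to $\lambda$. Also $EG_i\le\tau\sqrt{2\log m}\le a$. The second gives $\operatorname{Var}G_i\le\tau^2$. Hence
$$\bar G=\frac1q\sum_iG_i=a+o_P(a). \tag{C1}$$

Let $W^2=\sum_{i,j}(g_{ij}-a)_+^2$, let $\chi$ be the norm of the projection of $\varepsilon$ on $U$, and put $\Gamma=W+|g_0|+\chi$. Since $E(g_{ij}-a)_+^2\le\tau^2e^{-\lambda^2/2}=\tau^2q/J$,
$$E\Gamma^2\le6q\tau^2. \tag{C2}$$

### C.2 The case $k=1$

Take $f=0$ and the models $Be_{11},\dots,Be_{1m}$ and $B_0e_0$, where $B_0^2=B^2-(2-\eta)aB$. The smallest value of $\|Y-f_j\|^2$ among the first $m$ models, minus its value for the last, is
$$(2-\eta)aB-2BG_1+2B_0g_0=-\eta aB+o_P(aB).$$
So one of the first $m$ models is selected with probability tending to one. The regret is at least $(2-\eta-o(1))aB$, and $\eta$ is arbitrary.

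### C.3 The list for $k\ge2$

Choose nonnegative numbers $b,\ell,H,D$ as follows, writing $r'=b/(q-1)$.

- In case (I), take $\ell$ and $D_0$ from (B3). By Theorem 3.2, $\Psi=o(aB)$, so $D_0\to0$. Put $b^2=B^2-D_0^2$, $H^2=\ell^2+2\ell r'$ and $D=\sqrt k\,H$. Then $D\le D_0$ and $D\sim D_0$.
- In case (II), put $b=0$, $D=\min(ka,B)$ and $H=\ell=D/\sqrt k$.
- In case (III), put $b=H=\ell=0$ and $D=B$.

In each case,
$$H^2=\ell^2+2\ell r',\qquad H\sqrt q\le D,\qquad b^2+D^2\le B^2,\qquad q\tau^2=o(aD). \tag{C3}$$
The last relation follows from $ka^2\le aD_0$ in case (I), and from $q\tau^2=O(n^{-1/2})$ and $D\asymp1$ in the other two.

Moreover, $2aD-\ell^2$ is asymptotic to the value claimed in Theorem 3.3, and is at least $(1-o(1))aD$. In case (I) this is (B3). In case (II) with $k\le B/a$, it follows from Clause 2 of Theorem 3.2. In the remaining cases it is immediate. It therefore suffices to prove that the regret is at least $2aD-\ell^2-\eta aD-o(aD)$.

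Set
$$\Delta=\eta aD,\qquad c=H^2+\ell^2+\Delta-2aD,\qquad \delta=\frac{c}{2B}.$$
In cases (I) and (II), $H\to0$ and $|\delta|\le H(H+a\sqrt k)/B=o(H)$, and we put $A^2=k(H^2-\delta^2)$. In case (III), $|\delta|\le a$, and we put $A^2=B^2-\delta^2$. In all cases $A^2+\delta^2\le D^2$ and $A\sim D$. Take
$$f=Be_0,\qquad f_0=0,\qquad f_{ij}=bu_i+Ae_{ij}+\delta e_0\quad(i\le q,\ j\le m),$$
repeating $f_0$ to fill the list. By (C3), all norms are at most $B$.

### C.4 The loss of an arbitrary stack

For $\alpha\in S_k$, let $t=\sum_{i,j}\alpha_{ij}$ be the total weight on the $f_{ij}$, and define $\xi,\zeta\ge0$ by
$$\xi^2=A^2\Big\|\sum_{i,j}\alpha_{ij}e_{ij}\Big\|^2+\delta^2t^2,\qquad \zeta=b\,\Big\|\sum_{i,j}\alpha_{ij}u_i\Big\|.$$
The loss in excess of that of $f_0$ is
$$\mathcal E(\alpha)=\|f_\alpha-f\|^2-\|f\|^2=\xi^2+\zeta^2-ct .$$

The $e_{ij}$ have nonnegative inner products, so $\xi^2\ge A^2\sum\alpha_{ij}^2+\delta^2t^2$. Since $\sum\alpha_{ij}^2\ge t^2/k$, this gives $\xi\ge tH$ in cases (I) and (II). In case (III) the same inequality is trivial.

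In case (I), $t<1$ forces some block $i$ to be unused, so (2) gives $\zeta\ge tr'$. In the other cases $r'=0$. Thus $(1-t)\zeta\ge t(1-t)r'$ always. These two facts imply
$$\xi^2\ge(\xi-tH)^2+t^2H^2,$$
$$\zeta^2\ge\{\zeta-(1-t)\ell\}^2+2t(1-t)\ell r'-(1-t)^2\ell^2 .$$
Add them, and substitute $2\ell r'=H^2-\ell^2$ and the value of $c$. The result is
$$\mathcal E(\alpha)\ge(\xi-tH)^2+\{\zeta-(1-t)\ell\}^2+t(2aD-\Delta)-\ell^2. \tag{C4}$$

### C.5 The stack that least squares selects

The $k$-stack minimizes $C(\alpha)=\mathcal E(\alpha)-2\langle\varepsilon,f_\alpha\rangle$. By the Cauchy–Schwarz inequality, $\sum\alpha_{ij}g_{ij}\le at+W(\sum\alpha_{ij}^2)^{1/2}$. Hence
$$\langle\varepsilon,f_\alpha\rangle\le aDt+(\xi+\zeta)\Gamma .$$
Insert this in (C4), complete the two squares, and use $\ell\le H$. For every $\alpha\in S_k$,
$$C(\alpha)\ge-\ell^2-t\Delta-2\Gamma^2-2H\Gamma. \tag{C5}$$
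By (C2) and (C3), $2\Gamma^2+2H\Gamma=o_P(aD)$.

Now let $\alpha^\circ$ put weight $1/q$ on a model attaining $G_i$ in each block. It belongs to $S_k$ and has $t=1$, $\zeta=0$ and $\xi^2=A^2/q+\delta^2$. This last quantity equals $H^2$ in cases (I) and (II). In case (III) it is $o(aD)$, while $H=0$. By (C1),
$$C(\alpha^\circ)=\xi^2-c-2A\bar G-2\delta g_0=-\ell^2-\Delta+o_P(aD).$$

Let $\hat t$ be the value of $t$ at $\hat\alpha$. Since $C(\hat\alpha)\le C(\alpha^\circ)$, (C5) gives $(1-\hat t)\Delta\le o_P(aD)$. So $\hat t\to1$ in probability, and $E\hat t\to1$ because $0\le\hat t\le1$. The regret is at least $E\mathcal E(\hat\alpha)$, and (C4) gives
$$E\mathcal E(\hat\alpha)\ge(2aD-\Delta)E\hat t-\ell^2=2aD-\ell^2-\eta aD-o(aD).$$
Letting $\eta\to0$ completes the proof. □

## APPENDIX D. PROOF OF THEOREM 3.4

1. Use $e_0,e_1,u_i,U,g_0,g_1$ as in Section 2.1, with $u_1=0$ if $k=1$. Let $b=B/2$, and take
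$$f=be_0+(b-\tau)e_1,\qquad f_0=be_0,\qquad f_i=bu_i+\delta e_1\quad(i=1,\dots,k),$$
repeating $f_0$ as needed. For $\delta>0$, the span of $f_1,\dots,f_k$ is $T'=U\oplus\operatorname{span}(e_1)$. As $\delta\to0$, the span of $f_0$ and any $k-1$ of the others converges to $T=U\oplus\operatorname{span}(e_0)$. So the signed $k$-stack converges almost surely to the projection of $Y$ on the closer of $T$ and $T'$.

   Every point of $T$ has loss at least $(b-\tau)^2$, which is the loss of $f_0$. Every point of $T'$ has loss at least $b^2$. The space $T'$ is the closer one on the event $\{g_1>\tau,\ -\tau\le g_0\le0\}$, whose probability exceeds $0.054$. By Fatou's lemma, the worst-case regret is at least $0.054(2b\tau-\tau^2)\ge B\tau/25$.

2. Define $H$, $\ell$ and $\omega$ as in Appendix A, for the penalized stack, and let $I$ be the set of models it uses. Comparing it with $f_*$ gives $\ell^2\ge\kappa(|I|-1)$. Comparing it with the midpoint between itself and $f_*$, which uses at most one more model, gives $H^2/4\le\ell^2/2+\kappa$. Therefore
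$$2\omega-\ell^2\le\frac{H^2}{4}+4Z_I^2-\ell^2\le\frac{3\kappa}{2}+4\Big(Z_I^2-\frac{\kappa|I|}{8}\Big).$$
   For each fixed set $I'$,
$$E\exp\Big\{\frac{Z_{I'}^2-\kappa|I'|/8}{4\tau^2}\Big\}\le2^{|I'|/2}(2J)^{-|I'|}\le J^{-|I'|},$$
   and the sum of these bounds over all $I'$ is at most $e$. Jensen's inequality gives $E(Z_I^2-\kappa|I|/8)\le4\tau^2$. By (A1), the regret is at most $48\tau^2\log(2J)+16\tau^2\le60\tau^2\log(2J)$. □
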